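# Optimal discretization in Hilbert scales by one energy estimate. Tikhonov regularization and information complexity

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 65J20, 62G05.

*Key words and phrases.* Ill-posed problems, Hilbert scales, energy norm, Gaussian white noise, information complexity.

**Abstract.** Mathé and Pereverzev determined how many noisy observations are needed to solve a linear ill-posed problem with the optimal order of accuracy. They also showed that discretized Tikhonov regularization needs no more, in order, provided the design and the trial spaces satisfy Jackson inequalities. We give a short, self-contained proof in their setting: the operator acts along a Hilbert scale whose generator has linearly growing eigenvalues, the solution lies in a ball of the scale, and the noise is bounded or Gaussian white. The error bound follows from testing the normal equation with a single element.

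The proof dispenses with their assumption of a common eigenbasis, and it allows oversmoothing penalties. The complexity assertion requires an error norm strictly weaker than the norm of the ball. When the two norms coincide, a case included in the original statement, we show that it is false.

## 1. Introduction and formulation of the problem

We consider the recovery of an element $x$ from finitely many linear observations of

$$y_\delta=Ax+\delta\xi,\qquad 0<\delta\le1. \tag{1.1}$$

Two questions arise. How many observations are needed to come close to the best accuracy? And does a standard method reach this accuracy when the observations are prescribed in advance? Mathé and Pereverzev answered both in [10, Theorems 1 and 2]. Our purpose is to prove their answer by simpler means.

The operator $A$ acts with step $a\ge0$ along a Hilbert scale $\{X^t\}$ over a real Hilbert space $X=X^0$. The precise assumptions are (2.1) and (2.2) below. The solution belongs to the ball $X^\mu_R=\{x:\|x\|_\mu\le R\}$, where $\mu,R>0$. Errors are measured in $X^\nu$, where $-a\le\nu\le\mu$.

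A *design* is an orthonormal system $\varphi_1,\dots,\varphi_n$ in $X$, and $Q_n$ is the orthogonal projection onto its span. A *method* has the form

$$u=S(\langle y_\delta,\varphi_1\rangle,\dots,\langle y_\delta,\varphi_n\rangle)$$

with a measurable map $S:\mathbb R^n\to X^\nu$. For deterministic noise and for Gaussian white noise, respectively, its error is

$$e(u)=\sup_{x\in X_R^\mu}\ \sup_{\|\xi\|\le1}\|x-u\|_\nu,\qquad e(u)=\sup_{x\in X_R^\mu}\bigl(\mathbf E\|x-u\|_\nu^2\bigr)^{1/2}.$$

In the second case the $\langle\xi,\varphi_i\rangle$ are independent standard normal variables. Hence

$$\|Q_n\xi\|\le1,\qquad\text{respectively}\qquad \mathbf E\|Q_n\xi\|^2=n. \tag{1.2}$$

Let $r_n$ be the infimum of $e(u)$ over all methods with at most $n$ observations, and let $r_\infty=\inf_n r_n$. For a fixed $C>1$ the *information complexity* is

$$N(\delta)=\min\{n\ge1:\ r_n\le C\,r_\infty\}.$$

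To treat both kinds of noise together we put

$$h_\delta=\delta^{\frac1{\mu+a+\gamma}},\qquad \gamma=\begin{cases}0&\text{for deterministic noise,}\\ 1/2&\text{for white noise.}\end{cases} \tag{1.3}$$

The main theorem of [10] says that

$$r_\infty\asymp h_\delta^{\mu-\nu},\qquad N(\delta)\asymp h_\delta^{-1},$$

and that Tikhonov regularization attains both orders under the approximation conditions (4.2) and (4.3). The second relation needs $\nu<\mu$, see Remark 1. Throughout, the constants in $\lesssim$ and $\asymp$ may depend on the smoothness indices, on $R$ and $C$, and on the constants in the assumptions. They do not depend on the noise level, the regularization and discretization parameters, $x$ or $\xi$.

Tikhonov regularization in Hilbert scales goes back to Natterer [13]. Finite-dimensional trial spaces were treated by Engl and Neubauer [6] and Neubauer [14], and the proof in [10] builds on the latter paper. Variational arguments for related problems appear in Egger and Hofmann [5], Hofmann and Mathé [7], and Chen, Zhang and Zou [3]. For information complexity under source conditions we refer to Mathé and Pereverzev [11] and Mathé and Hofmann [9].

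Sections 2–4 contain the complete proof of the main theorem, without using any result of these papers. Section 5 adds the self-regularization theorem [10, Theorem 3]. In Section 6 we compare the proofs and credit the ideas that we borrow.

## 2. Hilbert scales and rescaled norms

The scale is generated by a strictly positive self-adjoint operator $L$, with $\langle v,w\rangle_t=\langle L^tv,L^tw\rangle$ and $\|\cdot\|=\|\cdot\|_0$. In [10] the $k$th approximation number of the embedding $X^t\to X$, $t>0$, is assumed to be of order $k^{-t}$. These numbers are the singular numbers of $L^{-t}$. The assumption therefore means that $X$ has an orthonormal basis $f_1,f_2,\dots$ with

$$Lf_k=\ell_kf_k,\qquad 0<\ell_1\le\ell_2\le\dots,\qquad \ell_k\asymp k. \tag{2.1}$$

Thus $\|v\|_t^2=\sum_k\ell_k^{2t}v_k^2$ for $v=\sum_k v_kf_k$. The operator $A$ is assumed to satisfy, with constants $d,D>0$,

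$$d\|v\|_{t}\le\|Av\|_{t+a}\le D\|v\|_{t},\qquad v\in X^t,\ t\in\mathbb R. \tag{2.2}$$

Given $h>0$, we shall work with the rescaled norms

$$|v|_t:=h^{a+t}\|v\|_t=h^a\Bigl(\sum_k(h\ell_k)^{2t}v_k^2\Bigr)^{1/2}.$$

The weight $(h\ell_k)^{2t}$ is nonincreasing in $t$ if $h\ell_k\le1$, and increasing otherwise. Comparing term by term gives two facts. First,

$$|v|_t\le|v|_{-a}+|v|_{t'},\qquad -a\le t\le t'. \tag{2.3}$$

Second, for $x\in X^\mu$ the truncated series $w=\sum_{h\ell_k\le1}x_kf_k$ satisfies

$$|x-w|_t\le|x|_\mu\quad(t\le\mu),\qquad\qquad |w|_t\le|x|_\mu\quad(t\ge\mu). \tag{2.4}$$

## 3. Radii of information: Lower bounds

Bounded noise can hide one coefficient of size $\delta\ell_k^a$. White noise partly hides many such coefficients at once, and this is the origin of $\gamma$.

**Proposition 1.** *Assume* (2.1) *and* (2.2)*, and let $-a\le\nu\le\mu$. For both kinds of noise,*

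$$r_n\ge R\,\ell_{n+1}^{-(\mu-\nu)}\qquad\text{and}\qquad r_\infty\gtrsim h_\delta^{\mu-\nu}. \tag{3.1}$$

*Proof.* Fix a method $u$ with $n$ observations. Suppose that $x\in X^\mu_R$ and $-x$ can produce the same observations or, under white noise, produce identically distributed ones. Then $e(u)\ge\|x\|_\nu$, because $\|x-u\|_\nu^2+\|x+u\|_\nu^2\ge2\|x\|_\nu^2$.

By a dimension count, the span of $f_1,\dots,f_{n+1}$ contains an $x$ with $Q_nAx=0$ and $\|x\|_\mu=R$. It satisfies $\|x\|_\nu\ge R\,\ell_{n+1}^{-(\mu-\nu)}$, which proves the first bound.

For the second, let $j=\lceil1/h_\delta\rceil$ and $\theta_k=\eta\delta\ell_k^a$ with $0<\eta\le1/D$. By (2.2),

$$\|A(\theta_kf_k)\|\le\delta. \tag{3.2}$$

For deterministic noise take $x=\theta_jf_j$. For white noise take $x=\sum_{k\le j}\varepsilon_k\theta_kf_k$ with signs $\varepsilon_k=\pm1$. In either case (2.1) and (1.3) give

$$\|x\|_t\asymp\eta\,\delta\,j^{\,t+a+\gamma}\asymp\eta\,h_\delta^{\mu-t},\qquad t\in\{\nu,\mu\}.$$

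We fix $\eta$, independently of $\delta$, so small that $x\in X_R^\mu$. It remains to show that $e(u)\gtrsim\|x\|_\nu$. For deterministic noise this is clear, since by (3.2) both $x$ and $-x$ can produce $y_\delta=0$.

For white noise, fix $k\le j$ and all signs except $\varepsilon_k$. Let $p_\pm$ be the densities of the observations for $\varepsilon_k=\pm1$. They are normal with covariance $\delta^2I$, and by (3.2) their means are at a distance $\Delta\le2\delta$. With the standard normal distribution function $\Phi$ we thus have

$$\int\min(p_+,p_-)=2\Phi\bigl(-\Delta/(2\delta)\bigr)\ge2\Phi(-1).$$

Hence the $k$th coefficient $S_k$ of $S$ satisfies

$$\frac12\int\bigl[(S_k-\theta_k)^2p_++(S_k+\theta_k)^2p_-\bigr]\ge\theta_k^2\int\min(p_+,p_-)\ge2\Phi(-1)\,\theta_k^2.$$

Average over the other signs, multiply by $\ell_k^{2\nu}$ and sum over $k\le j$. This gives

$$e(u)^2\ge2^{-j}\sum_{\varepsilon}\mathbf E\|x-u\|_\nu^2\ge2\Phi(-1)\sum_{k\le j}\ell_k^{2\nu}\theta_k^2=2\Phi(-1)\|x\|_\nu^2.\qquad\square$$

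## 4. Tikhonov regularization of two-sided discretizations. Information complexity

Let $V_m\subset X^s$ be a finite-dimensional space, and let $P_{m,s}$ be the orthogonal projection of $X^s$ onto it. For $\alpha>0$ we denote by $\hat x$ the unique minimizer of

$$\|Q_nAv-Q_ny_\delta\|^2+\alpha\|v\|_s^2,\qquad v\in V_m. \tag{4.1}$$

It depends linearly on the observations. The design and the trial space are required to satisfy, with a constant $q$,

$$\|(I-Q_n)y\|\le q\,n^{-(a+s)}\|y\|_{a+s},\qquad y\in X^{a+s}, \tag{4.2}$$

$$\|(I-P_{m,s})w\|_s\le q\,m^{-(a+s)}\|w\|_{a+2s},\qquad w\in X^{a+2s}. \tag{4.3}$$

These are conditions (5.4) and (5.5) of [10], the former only for $t=s$.

**Theorem 1.** *Assume* (2.1), (2.2), (4.2) *and* (4.3)*, with $-a\le\nu\le\mu$ and $s\ge\max\{\nu,(\mu-a)/2\}$. Define $h$ by $\alpha=h^{2(a+s)}$, and let $n,m\ge\kappa/h$ for some fixed $\kappa>0$. Then, for every $x\in X^\mu$ and every realization of the noise,*

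$$\|x-\hat x\|_\nu\lesssim h^{\mu-\nu}\|x\|_\mu+\delta\,h^{-(a+\nu)}\|Q_n\xi\|. \tag{4.4}$$

*In particular, for both kinds of noise, the choice*

$$\alpha\asymp\delta^{\frac{2(a+s)}{\mu+a+\gamma}},\qquad n\asymp m\asymp\delta^{-\frac1{\mu+a+\gamma}} \tag{4.5}$$

*yields $e(\hat x)\lesssim\delta^{\frac{\mu-\nu}{\mu+a+\gamma}}$.*

*Proof.* Note that $a+s\ge(\mu+a)/2>0$. Write $Q=Q_n$ and $P=P_{m,s}$, and introduce on $X^s$ the energy norm

$$\|v\|_*^2:=\|QAv\|^2+\alpha\|v\|_s^2=\|QAv\|^2+|v|_s^2.$$

*Step 1: the energy norm controls the error norm.* By (2.2) and (4.2),

$$d\,|v|_{-a}\le\|QAv\|+\|(I-Q)Av\|\le\|QAv\|+qD(nh)^{-(a+s)}|v|_s.$$

Together with (2.3) this shows

$$|v|_{-a}+|v|_\nu\lesssim\|v\|_*,\qquad v\in X^s. \tag{4.6}$$

*Step 2: a comparison element in $V_m$.* Let $w$ be the truncated series of $x$ from (2.4), and put $z=Pw$ and $g=w-z$. Since $a+2s\ge\mu$, (4.3) and (2.4) give

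$$|g|_s\lesssim|w|_{a+2s}\le|x|_\mu.$$

The element $g'=L^{-2(a+s)}g$ has $\|g'\|_{a+2s}=\|g\|_{-a}$. As $g$ is orthogonal to $V_m$ in $X^s$, (4.3) also gives

$$\|g\|_{-a}^2=\langle g,g'\rangle_s=\langle g,(I-P)g'\rangle_s\le q\,m^{-(a+s)}\|g\|_s\|g\|_{-a},$$

so that $|g|_{-a}\lesssim|g|_s$. Now $x-z=(x-w)+g$, and (2.3) and (2.4) yield

$$|x-z|_{-a}+|x-z|_\nu\lesssim|x|_\mu. \tag{4.7}$$

*Step 3: testing the normal equation.* The minimizer of (4.1) satisfies

$$\langle QA\hat x,QAv\rangle+\alpha\langle\hat x,v\rangle_s=\langle Qy_\delta,QAv\rangle,\qquad v\in V_m.$$

Take $v=\hat x-z$. We have $\langle z,v\rangle_s=\langle w,v\rangle_s$, and $|\langle w,v\rangle_s|\le\|w\|_{a+2s}\|v\|_{-a}$ by the Cauchy–Schwarz inequality. Therefore

$$\begin{aligned}
\|v\|_*^2&=\langle Qy_\delta-QAz,QAv\rangle-\alpha\langle w,v\rangle_s\\
&\le\bigl(D|x-z|_{-a}+\delta\|Q\xi\|\bigr)\|QAv\|+|w|_{a+2s}\,|v|_{-a}\\
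&\lesssim\bigl(|x|_\mu+\delta\|Q\xi\|\bigr)\|v\|_*,
\end{aligned}$$

by (4.7), (2.4) and (4.6). Using (4.6) and (4.7) once more, we conclude that

$$|x-\hat x|_\nu\le|x-z|_\nu+|v|_\nu\lesssim|x|_\mu+\delta\|Q\xi\|.$$

Division by $h^{a+\nu}$ gives (4.4). Under (4.5) we have $h\asymp h_\delta$ and $\delta n^\gamma\asymp h_\delta^{\mu+a}$, so the last assertion follows from (1.2). $\square$

Proposition 1 and Theorem 1 already determine the order of $N(\delta)$ when $C$ is sufficiently large, which is the case treated by the proof in [10]. The next lemma serves only to reach every $C>1$.

**Lemma 1.** *Assume* (2.1) *and* (2.2)*, and let $-a\le\nu\le\mu$. For both kinds of noise, $r_n-r_\infty\lesssim n^{-(\mu-\nu)}$.*

*Proof.* On the elements whose first $n$ coefficients vanish, $A:X^\mu\to X$ has norm at most $D\ell_{n+1}^{-(\mu+a)}$. So this operator is compact, and its $(n+1)$st singular number obeys the same bound. Let $\Pi$ and $Q$ be the orthogonal projections, in $X^\mu$ and in $X$, onto the spans of its first $n$ singular vectors. Then $QA=A\Pi$, and $\Pi$ maps $X_R^\mu$ into itself. For $x\in X_R^\mu$, (2.2) and (2.3) with $h=1/n$ give

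$$\|x-\Pi x\|_\nu\le d^{-1}n^{a+\nu}\|A(x-\Pi x)\|+n^{-(\mu-\nu)}R\lesssim n^{-(\mu-\nu)}. \tag{4.8}$$

Let $u$ be any method with $e(u)<\infty$. We construct a method $\tilde u$ that uses only $Qy_\delta=A\Pi x+\delta Q\xi$ and recovers $\Pi x$ with error at most $e(u)$.

For deterministic noise, $Qy_\delta$ is itself admissible data for $\Pi x$, and we take $\tilde u=u(Qy_\delta)$. For white noise, let $\xi'$ be an independent copy of $\xi$. Then $Q\xi+(I-Q)\xi'$ is again Gaussian white noise, so $u(Qy_\delta+\delta(I-Q)\xi')$ recovers $\Pi x$ with error at most $e(u)$. Let $\tilde u$ be its mean over $\xi'$. This mean exists almost surely, and we put $\tilde u=0$ where it does not. By Jensen's inequality, averaging does not increase the error.

In both cases (4.8) gives $r_n\le e(\tilde u)\le e(u)+c\,n^{-(\mu-\nu)}$ with a constant $c$ independent of $u$. Take the infimum over $u$. $\square$

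**Theorem 2.** *Assume* (2.1) *and* (2.2)*, and let $-a\le\nu<\mu$. Then $r_\infty\asymp h_\delta^{\mu-\nu}$, and for every fixed $C>1$*

$$N(\delta)\asymp\begin{cases}\delta^{-\frac1{\mu+a}}&\text{for deterministic noise,}\\[2pt] \delta^{-\frac1{\mu+a+1/2}}&\text{for Gaussian white noise.}\end{cases}$$

*Let $s\ge\max\{\nu,(\mu-a)/2\}$. For any designs obeying* (4.2) *and any trial spaces obeying* (4.3)*, Tikhonov regularization with the parameters* (4.5) *has error of order $r_\infty$, and its number of observations is of order $N(\delta)$. Such designs and trial spaces always exist.*

*Proof.* By (2.1), the design $f_1,\dots,f_n$ obeys (4.2), and the span of $f_1,\dots,f_m$ obeys (4.3). Theorem 1 and Proposition 1 therefore give $r_\infty\asymp h_\delta^{\mu-\nu}$.

If $r_n\le Cr_\infty$, then $n^{-(\mu-\nu)}\lesssim h_\delta^{\mu-\nu}$ by (3.1), so $n\gtrsim1/h_\delta$. Conversely, Lemma 1 gives

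$$r_n/r_\infty-1\lesssim(nh_\delta)^{-(\mu-\nu)},$$

so $r_n\le Cr_\infty$ as soon as $nh_\delta$ exceeds a constant. Hence $N(\delta)\asymp1/h_\delta$. The assertion on Tikhonov regularization now follows from Theorem 1. $\square$

*Remark 1.* The statement of [10, Theorem 2] includes $\nu=\mu$, but it cannot hold there. For $\nu=\mu$, (3.1) gives $r_n\ge R$, and the method $u=0$ has error $R$. Thus $r_n=R$ for all $n$, and $N(\delta)=1$. Theorem 1 does include this endpoint.

*Remark 2.* Two assumptions of [10] were not used. One is that $L$ and $A^*A$ have the same eigenvectors, which is required there for the complexity under white noise. The other is $X^\mu_R\subset X^s$, so the penalty may have $s>\mu$. Note also that Theorem 1 uses the noise only through (1.2), and hence does not need Gaussianity.

## 5. Self-regularization of the discretized least squares method

For $\alpha=0$ the argument is the same, with Bernstein inequalities taking over the role of the penalty. Let $P_m$ be the orthogonal projection of $X$ onto a finite-dimensional space $V_m$. Assume that there are $p,b,q>0$ such that

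$$\|x-P_mx\|_t\le q\,m^{-(\mu-t)}\|x\|_\mu\quad(t=-a,\nu),\qquad \|v\|_{\nu+p}\le b\,m^p\|v\|_\nu\quad(v\in V_m), \tag{5.1}$$

$$\|(I-Q_n)y\|_{\nu+a}\le q\,n^{-p}\|y\|_{\nu+a+p},\qquad \|Q_ny\|_{\nu+a}\le b\,n^{\nu+a}\|Q_ny\|, \tag{5.2}$$

whenever the right-hand sides are finite. These conditions are contained in (6.7)–(6.10) of [10].

**Theorem 3.** *Assume* (2.2), (5.1) *and* (5.2)*, with $-a\le\nu\le\mu$, and let $m\le(d/(2Dqb))^{1/p}\,n$. Then $\|Q_nAv-Q_ny_\delta\|$ has a unique minimizer $\hat x$ in $V_m$. If moreover $m\asymp n\asymp1/h_\delta$, then $e(\hat x)\lesssim h_\delta^{\mu-\nu}$ for both kinds of noise.*

*Proof.* For $v\in V_m$ the assumptions give

$$d\|v\|_\nu\le\|Q_nAv\|_{\nu+a}+\|(I-Q_n)Av\|_{\nu+a}\le b\,n^{\nu+a}\|Q_nAv\|+Dqb\,(m/n)^p\|v\|_\nu.$$

Hence $\|v\|_\nu\le(2b/d)\,n^{\nu+a}\|Q_nAv\|$, which implies uniqueness.

Put $z=P_mx$. The element $Q_nA(\hat x-z)$ is the orthogonal projection of $Q_ny_\delta-Q_nAz$ onto $Q_nAV_m$, so its norm is at most $D\|x-z\|_{-a}+\delta\|Q_n\xi\|$. For $m\asymp n$ and $x\in X_R^\mu$ we obtain

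$$\|x-\hat x\|_\nu\le\|x-z\|_\nu+\|\hat x-z\|_\nu\lesssim n^{-(\mu-\nu)}+\delta\,n^{\nu+a}\|Q_n\xi\|.$$

Now apply (1.2) and (1.3). $\square$

*Remark 3.* The first display repeats the short argument of [10, Lemma 4]. The rest is the classical reasoning for projection methods, cf. Natterer [12]. Comparing directly with $P_mx$ removes the two intermediate least squares solutions used in [10], and with them the additional condition (6.11) imposed there for white noise.

## 6. Concluding discussion

The proof of Theorem 1 in [10] works with the explicit regularizing operator. It imports bias and stability estimates for the semi-discrete scheme from [14], and transfers the bias estimate by a perturbation argument under a smallness condition. It then bounds the noise amplification separately, uses interpolation, and reduces general $\nu$ to $\nu=0$. The lower bounds there rest on known minimax theorems, and the one for white noise applies only after diagonalization.

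Here the fully discrete solution is compared directly with one element, $z=P_{m,s}w$. Truncation makes $w$ smooth enough for (4.3) to apply as it stands, whether $s\le\mu$ or $s>\mu$. Orthogonality then removes the projection from the penalty term. Consequently bias, noise and both discretization errors are bounded in the single computation of Step 3, for all admissible $\nu$ and both kinds of noise.

The individual devices are known, and our contribution is their arrangement.

- Step 3 follows the pattern of Céa's lemma, and the duality in Step 2 is that of Aubin and Nitsche, see [4]. Step 1 is a sampling inequality. For the use of such inequalities in semi-discrete Tikhonov regularization see Krebs, Louis and Wendland [8].
- The closest analysis of a discretized scheme known to us is that of Chen, Zhang and Zou [3], who use the energy norm for point data. Their solution has just the smoothness of the penalty, which corresponds to $s=\mu$, and they pass through the semi-discrete solution.
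- Egger and Hofmann [5] estimate the penalty term by duality for $s\le\mu\le a+2s$, followed by interpolation and Young's inequality. Hofmann and Mathé [7] treat $s>\mu$ by means of a smooth auxiliary element. Both papers concern nonlinear problems with deterministic noise and no discretization.
- The two-point arguments in Proposition 1 are standard in information-based complexity [16]. The averaging over signs is Assouad's method [1], which Chen and Reiss [2] applied to ill-posed problems.
- Lemma 1 combines truncation of a singular value decomposition with Rao–Blackwell averaging. A related truncation inequality for deterministic noise is given by Solodky and Volynets [15, Lemma 5.1(c)].

If the design may be taken from the singular value decomposition of $A$, spectral cut-off gives a brief upper bound, see for instance [9, Example 3]. That argument does not cover a design prescribed in advance. Step 1 shows that, for Tikhonov regularization, such a design costs only one triangle inequality.
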